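# UNATE EXTENSIONS AND INCOMPARABLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Crama, Hammer and Ibaraki that deciding whether a partially defined Boolean function has a unate extension is NP-complete. The proof is a direct reduction from satisfiability. It also shows that the problem remains NP-complete when the only true vectors are the all-zero and the all-one vector.

## 1. Introduction

The problem considered in this paper is that of deciding whether a list of observations can be explained by a theory in which each factor acts in one direction only, either favouring the effect or opposing it. The directions are not given in advance. In Boolean terms, we ask whether a partially defined function has a unate extension. Crama, Hammer and Ibaraki [3, theorem 8] proved this problem NP-complete, and our purpose is to give a simpler proof.

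The argument in [3], which is the simplest published one known to us, first translates the problem into a system of 0-1 inequalities, one for each pair of a true and a false vector. A formula with $m$ clauses is then encoded by $3m$ vectors, with an auxiliary variable for each clause. Of the resulting $2m^2$ inequalities, one group expresses the clauses, a second fixes the auxiliary variables, and a third has to be shown redundant.

We use instead the same two true vectors for every formula, namely the all-zero and the all-one vector. With this choice, the question is just whether some set is incomparable with all members of a given family, and a formula can be written down directly as such a family. No clause variables or forcing vectors are needed, and there are no interactions between clauses to neutralize. The only result we assume is the NP-completeness of satisfiability. To our knowledge, the hardness of the case of two true vectors has not been stated before.

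Several ingredients have earlier sources. The elementary test for prescribed directions, proved in section 3, is Zuev's criterion for positive extensions [6] after a change of variables; equivalent forms appear in [3, theorem 7] and [1, observation 2.3]. Representing each literal by an element, and each variable by a pair of elements, is a familiar device for passing from satisfiability to problems such as set splitting (see [4] for these problems). Our extensions consist of two conjunctions describing the two sides of a partition, which recalls the hardness proof of Pitt and Valiant [5] for disjunctions of two monomials. The source of difficulty is different, however, since two true vectors can always be fitted by two monomials when unateness is not required.

## 2. Diets and orientations

We begin with a small instance of the headache model used in [3].

EXAMPLE 1

A patient keeps the following record of three food items.

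| Day | Item 1 | Item 2 | Item 3 | Headache |
|---|---|---|---|---|
| 1 | 0 | 0 | 0 | Yes |
| 2 | 1 | 1 | 1 | Yes |
| 3 | 1 | 0 | 0 | No |
| 4 | 0 | 1 | 0 | No |
| 5 | 0 | 0 | 1 | No |

The first four days are explained by $x_3\vee\bar x_1\bar x_2$, in which item 3 favours headaches and the other two oppose them. We shall see that no choice of directions explains all five days.

Let $V$ be a finite set, with a Boolean variable $x_v$ for each $v\in V$. We identify a 0-1 vector with the subset of $V$ on which it equals 1. A *partially defined Boolean function* is a pair $(T,F)$ of disjoint families of subsets of $V$, given as lists of *true* and *false* vectors. An *extension* of $(T,F)$ is a Boolean function equal to 1 on $T$ and to 0 on $F$.

A Boolean function is *unate* if, for some $S\subseteq V$, it becomes positive (that is, nondecreasing) when the variables outside $S$ are complemented. In other words, its value never decreases under either of the following *moves*:

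(i) adding an element of $S$;

(ii) removing an element outside $S$.

We then say that the function has *orientation* $S$. Two sets are *incomparable* if neither contains the other.

## 3. Prescribed orientations

The sets which can be reached from a set $A$ by zero or more moves are exactly the sets $X$ with $A\cap S\subseteq X\subseteq A\cup S$. This gives the following test.

THEOREM 1

The pair $(T,F)$ has an extension with orientation $S$ if and only if there are no $A\in T$ and $B\in F$ such that

$$A\cap S\subseteq B\subseteq A\cup S. \tag{1}$$

*Proof*

Let $R$ be the family of sets reachable from members of $T$. The condition says that $R\cap F=\emptyset$. It is necessary, because an extension with orientation $S$ equals 1 on $R$. It is sufficient, because $R$ contains $T$ and is closed under moves, so that its characteristic function is then such an extension. □

For $A=\emptyset$, relation (1) reads $B\subseteq S$. For $A=V$, it reads $S\subseteq B$. Hence:

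COROLLARY

If $T=\{\emptyset,V\}$, then $(T,F)$ has a unate extension if and only if some $S\subseteq V$ is incomparable with every member of $F$. □

EXAMPLE 1 (continued)

The set $\{3\}$ is incomparable with $\{1\}$ and $\{2\}$, which accounts for the first four days. No subset of $\{1,2,3\}$ is incomparable with all three singletons, so the full record has no unate extension.

## 4. Unknown orientations

Let $C_1,\ldots,C_m$ be nonempty *clauses*, that is, subsets of the set of literals $\{u_1,\bar u_1,\ldots,u_n,\bar u_n\}$. *Satisfiability* asks whether some assignment of truth values to $u_1,\ldots,u_n$ makes at least one literal true in each clause. This problem is NP-complete [2,4].

THEOREM 2

The existence of a unate extension of a partially defined Boolean function $(T,F)$ is an NP-complete problem. It remains NP-complete when $T=\{\emptyset,V\}$.

*Proof*

The problem is in NP, since an orientation $S$ is a certificate which can be checked in polynomial time by theorem 1.

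Consider an instance of satisfiability. By adding unused variables, we may assume that $n>2$ and $n>|C_j|$ for all $j$. Let $V$ be the set of the $2n$ literals, and put

$$T=\{\emptyset,V\},\qquad F=\bigl\{\{u_i,\bar u_i\} : 1\le i\le n\bigr\}\cup\bigl\{V\setminus C_j : 1\le j\le m\bigr\}.$$

These families are disjoint and can be written down in polynomial time. By the corollary, it suffices to show that the instance is satisfiable if and only if some $S\subseteq V$ is incomparable with every member of $F$.

Suppose that $S$ is such a set. Then

$$\{u_i,\bar u_i\}\not\subseteq S\ \text{ for all } i,\qquad S\not\subseteq V\setminus C_j\ \text{ for all } j. \tag{2}$$

Thus $S$ contains no two opposite literals and meets every clause. Any assignment making the literals of $S$ true satisfies the instance.

Conversely, let $S$ consist of the $n$ true literals of a satisfying assignment. Then (2) holds. The reverse inclusions are impossible as well, since

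$$|\{u_i,\bar u_i\}|<|S|<|V\setminus C_j|.$$

So $S$ is incomparable with every member of $F$. □

When the instance is satisfiable, the extension supplied by theorem 1 is the characteristic function of the sets comparable with $S$, namely

$$\psi=\prod_{v\in S}x_v\ \vee\ \prod_{v\notin S}\bar x_v. \tag{3}$$

EXAMPLE 2

Take the clauses $\{u_1,u_2\}$, $\{\bar u_1,u_3\}$, $\{\bar u_2,\bar u_3\}$, and let $x_1,\ldots,x_6$ correspond to $u_1,\bar u_1,u_2,\bar u_2,u_3,\bar u_3$. The reduction gives

$$T=\{000000,\ 111111\},$$

$$F=\{110000,\ 001100,\ 000011,\ 010111,\ 101101,\ 111010\}.$$

The satisfying assignment with true literals $u_1,\bar u_2,u_3$ yields the unate extension $x_1x_4x_5\vee\bar x_2\bar x_3\bar x_6$.

## 5. Conclusions

Two true vectors are enough to make the unate extension problem NP-complete. This number cannot be lowered: when $|T|\le 1$, the characteristic function of $T$ is a single conjunction or the constant 0, and is therefore a unate extension. Since the complement of a unate function is unate, the same statements hold for false vectors.

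The reduction also shows that restricting the form of the theory need not help. A satisfiable instance yields an extension of the form (3), while an unsatisfiable one yields no unate extension at all. The extension problem is therefore NP-hard, already for $T=\{\emptyset,V\}$, for every class of unate functions which contains all functions (3) with $\emptyset\ne S\ne V$.
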